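# Reaching the Cramér–Rao limit can cost full tomography: Lower bounds for state-dependent shadow estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step algorithm of Chen, Gong and Zhou estimates $m$ observables of a $d$-dimensional state by spending $O(d^3)$ copies on coarse tomography and then applying a locally optimal measurement. On states with all eigenvalues at least $1/(2d)$, it attains the single-copy Cramér–Rao constant of the actual state up to a factor $O(\log 2m)$.

We prove that the $d^3$ term is optimal for this state-dependent guarantee, already for constantly many observables on constantly many qubits. The bound covers all estimators, all $L_p$ errors, and adaptive measurements on any fixed number of copies at a time. For the Bloch vector of one qubit of a larger system, we give a class of states whose Cramér–Rao constant is at most about $3$, while the optimal single-copy mean square error is $(9+o(1))/N$ throughout $1\ll N\ll d^3$.

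We also give a state-dependent $L_2$ upper bound for arbitrary observables on approximately low-rank states. On an explicit class it matches our lower bound up to absolute constants, at every sample size above a threshold independent of $d$.

## 1 Introduction

The best measurement for estimating several observables depends on the unknown state. Quantum metrology handles this by first locating the state roughly and then measuring optimally for that location [2, 3]. The first step is asymptotically negligible, so the limiting precision is the Cramér–Rao (CR) bound at the true state.

Chen, Gong and Zhou [1] made this method quantitative for shadow tomography. Their first step is full tomography with $O(d^3)$ copies, however few observables are wanted. They ask whether the resulting dimension-dependent precision threshold is intrinsic when there are only $\mathrm{polylog}(d)$ observables.

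Their theorems use the CR constant of the worst state. Their proof gives more, since on well-conditioned inputs it attains the constant of the actual state. We ask how far this stronger guarantee can be improved.

> *Must one pay for tomography of the whole system in order to estimate a few observables at the CR limit of the actual state?*

We show that in general one must. In our examples the observables act on a small subsystem whose approximate purification is hidden in a large environment. Using the purification removes almost all measurement incompatibility. No protocol with few-copy measurements can exploit it before taking order $d^3$ copies.

## 2 Results

### 2.1 The state-dependent benchmark

Let $O_1,\dots,O_m$ be linearly independent traceless observables, and let $o_a=\operatorname{tr}(\rho O_a)$. A *$c$-copy protocol* measures $N$ copies in blocks of $c$. It chooses each measurement adaptively and keeps only classical information between blocks.

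An *unbiased measurement* is a single-copy POVM $\{M_x\}$ with values $y_x\in\mathbb R^m$ such that $\sum_xy_{x,a}M_x=O_a$ for every $a$. For full-rank $\rho$, the CR constant is

$$\Gamma_p(\rho)=\inf_{\text{unbiased}}\big\|\big(\operatorname{Var}_\rho(y_a)^{1/2}\big)_{a=1}^m\big\|_p^2 .$$

Write $\Gamma_p(\mathcal C)$ for its supremum over a class $\mathcal C$. The supremum over all full-rank states is the quantity $\Gamma_p$ of [1].

Let $\mathcal S_{1/2}=\{\rho:\rho\succeq\mathbf 1/(2d)\}$. For every $\mathcal C\subseteq\mathcal S_{1/2}$, the algorithm of [1] achieves $\|\hat o-o\|_p<\epsilon$ with probability $0.99$ using

$$N=O\!\left(d^3+\log(2m)\,\Gamma_p(\mathcal C)/\epsilon^2\right)\tag{2.1}$$

copies. We check this reading of their proof in Section 6.

### 2.2 Optimality of the $d^3$ term

**Theorem 2.1 (Lower bound with $c$-copy measurements).** Let $s=2^k\ge2$ and $m=s^2-1$, and let $d\ge500cs^7$ be a multiple of $s^3$. There are $m$ observables of norm one, acting on $2k$ qubits of $\mathbb C^d$, and a class $\mathcal C\subseteq\mathcal S_{1/2}$ such that the following hold for every $p\in[1,\infty]$.

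1. $\Gamma_p(\mathcal C)\le4m^{2/p}$.
2. If $\epsilon\le m^{1/p}/(300s^3)$, every $c$-copy protocol that achieves $\|\hat o-o\|_p<\epsilon$ with probability $0.99$ on $\mathcal C$ uses
$$N\ge\min\left\{\frac{s}{5\cdot10^4\,c}\cdot\frac{\Gamma_p(\mathcal C)}{\epsilon^2},\ \frac{d^3}{16s^7}\right\}.$$

**Corollary 2.2.** Let $A\ge1$ and $s\ge10^5Ac$. If $B+A\,\Gamma_p(\mathcal C)/\epsilon^2$ copies suffice on this instance for $c$-copy protocols at every $\epsilon>0$, then $B\ge d^3/(32s^7)$.

For fixed $c$ and $A=O(\log 2m)$, a constant $s$ works. The $d^3$ in (2.1) therefore cannot be replaced by $o(d^3)$, and the corresponding precision threshold of order $d^{-3/2}$ is optimal. If $A$ and $c$ are polylogarithmic in $d$, then $\mathrm{polylog}(d)$ observables force $B\ge d^3/\mathrm{polylog}(d)$.

These statements concern $\Gamma_p(\mathcal C)$. They do not say that $d^3$ copies are needed to reach the larger worst-case constant $\Gamma_p$.

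### 2.3 An environment in an unknown basis

The obstruction is general. Let $S$ and $E$ have dimensions $s$ and $D$. Unitaries $U$ always act on $E$ alone.

**Theorem 2.3 (Lower bound with the sharp constant).** Let the observables act on $S$. Let $\rho$ be any state on $S\otimes E$ with $\mu\mathbf 1/D\preceq\rho\preceq\mathbf 1/r$, where $\mu>0$, and let $\sigma$ be its marginal on $S$. Let $(Q_j)$ be an orthonormal basis of the traceless Hermitian operators on $S$. Put

$$\mathcal C_N=\{U\rho U^\dagger+(\theta\cdot Q)\otimes\mathbf 1/D:\ U\in\mathrm U(D),\ \|\theta\|_\infty\le N^{-1/3}\},$$
$$\delta=N^{-1/3}+r^{-1/2}+\sqrt{N/(Dr^2)} .$$

There is $C=C(s,\mu,c)$ such that, whenever $C\delta<1$, every $c$-copy protocol satisfies

$$\sup_{\mathcal C_N}\mathbb E\|\hat o-o\|_2^2\ge(1-C\delta)\frac{\Gamma_2(\sigma)}{cN}.$$

Here $\Gamma_2(\sigma)$ is computed on $S$ alone. For $c=1$, a protocol that discards $E$ achieves $(1+C\delta)\Gamma_2(\sigma)/N$.

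Thus, for large $r$ and $1\ll N\ll Dr^2$, discarding the environment is optimal to leading order for single-copy protocols.

Our examples are states for which the environment would be valuable. Let $s=2^k$, and let $P_1,\dots,P_m$ be the nonidentity Pauli operators on $S$. Write $E=S'\otimes E'$ with $\dim S'=s$. Let $\Phi$ be a maximally entangled state of $SS'$, and let $\tau$ be maximally mixed on an $r$-dimensional subspace of $E'$. For $0<\eta\le1/3$ define

$$\omega_U=U(\Phi\otimes\tau)U^\dagger,\qquad
\rho_{U,\theta}=(1-\eta)\,\omega_U+\frac{\eta\mathbf 1+\theta\cdot P}{s}\otimes\frac{\mathbf 1}{D}.\tag{2.2}$$

Let $\mathcal F$ be the class of these states with $U\in\mathrm U(D)$ and $\|\theta\|_1\le\eta/2$. Note that $\operatorname{tr}(\rho_{U,\theta}P_a)=\theta_a$, independently of $U$.

**Corollary 2.4 (One qubit).** Fix $\eta$, and take $s=2$, $r=D/2$ and $d=2D$. For the observables $X,Y,Z$ on $S$, we have $\Gamma_2(\mathcal F)\le3(1+\sqrt{3\eta})^2$. Yet the minimax single-copy mean square error on $\mathcal F$ is $(9+o(1))/N$ whenever $N\to\infty$ with $N=o(d^3)$.

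### 2.4 The approach to the CR limit

**Theorem 2.5 (Upper bound for arbitrary observables).** Let $1\le r\le d$ and $2^{-d}\le\eta\le1$. For any observables and any $N\ge1$, there is an adaptive single-copy protocol with

$$\mathbb E\|\hat o-o\|_2^2\le\frac CN\left[\Gamma_2(\rho)+\Gamma_2\min\Big\{1,\ \eta+\frac{dr^2}N\Big\}\right]$$

for every full-rank $\rho$ whose $r$ largest eigenvalues sum to at least $1-\eta$. The constant $C$ is absolute.

The next theorem shows that the term $dr^2/N$ has the right order.

**Theorem 2.6 (Tight learning curve).** Take $\eta=1/(s+1)$, $d=sD$ and $8\le r\le d/s^2$ in (2.2). Then $\Gamma_2(\mathcal F)\le4m$. For all $N\ge s^7$, the minimax error of adaptive single-copy protocols is

$$\inf\ \sup_{\mathcal F}\frac1m\mathbb E\|\hat\theta-\theta\|_2^2=\Theta\!\left(\frac1N\Big[1+\frac{s}{1+N/(dr^2)}\Big]\right),$$

with absolute constants.

| Number of copies (with $N\ge s^7$) | Mean square error per observable |
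|---|---|
| $N\le dr^2$ | $\Theta(s/N)$, as without the environment |
| $dr^2\le N\le s\,dr^2$ | $\Theta(s\,dr^2/N^2)$ |
| $N\ge s\,dr^2$ | $\Theta(1/N)$, the CR rate |

The CR rate starts only at $s\,dr^2$ copies. This is $s$ times the cost of constant-accuracy single-copy tomography of a rank-$r$ state.

## 3 Technical overview

### 3.1 Integration by parts on the unitary group

Learning-tree lower bounds usually show that a hard ensemble is indistinguishable from its mean. That approach cannot reach $d^3$ here. For fixed $s$ and $r=D/s$, the states $\rho_{U,0}$ are at constant distance from their mean $\mathbf 1/d$, and $O(d^{3/2})$ copies detect this [11].

We compare outcome distributions one round at a time instead. Let $p$ be the distribution in the next round, and let $q$ be the distribution when the environment of one copy is depolarized. For a single copy, $q-p$ is a multiple of the Laplacian of $p$ as a function of $U$. Integration by parts moves one derivative onto the likelihood of the past outcomes. This bounds the average of $\chi^2(q\|p)$ in terms of the Fisher information collected so far about $U$.

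The information about $\theta$ in that round is in turn controlled by $1+\chi^2(q\|p)$. The estimate stays useful when this divergence is large, which gives the middle regime of Theorem 2.6.

### 3.2 Stabilizing a locally optimal measurement

A measurement that is optimal at a nearly singular state may have huge variance at nearby states. We combine it coherently with a worst-case optimal measurement. Up to constants, the result keeps the local variance of the first and the uniform bound of the second. A coarse estimate of the large eigenvalues and their eigenvectors then suffices to select it.

## 4 Outlook

**Exactly low-rank states.** Our lower bounds use a full-rank component and require $r\ge8$. They do not cover pure states.

**The few-copy learning curve.** Theorem 2.6 is for $c=1$. We have not determined its analogue for larger $c$, or the best power of $s$ in Corollary 2.2.

## 5 Related works

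**Attaining the CR bound.** Two-step attainability [2, 3], estimation with nuisance parameters [6], and minimax estimation of a linear functional of a low-rank state [17] have been studied asymptotically at fixed dimension. Kwon, Lie and Jiang [5] relate the small-error sample complexity of maximum likelihood to Fisher information. The closest work is [1], whose lower bounds do not address its additive $d^3$ term. We use its reduction from a $c$-copy measurement to an effective single-copy one.

The local advantage in (2.2) reflects Matsumoto's theorem that pure states need no collective measurements [7]. In classical statistics, Ritov and Bickel [16] showed that information bounds can be unattainable in infinite-dimensional models.

**Tomography.** Chen, Huang, Li, Liu and Sellke [8] proved that adaptive single-copy tomography needs $\Omega(d^3/\epsilon^2)$ copies. Keskin, Luo, Majid and Radzihovsky [9] and Nayak and Zhou [10] obtained the tight few-copy bounds, the latter for every rank.

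Lemma 7.1 below is a bipartite form of the Fisher trace estimates in [3, 10], and [10] also combines such estimates with the van Trees inequality. Those results concern protocols that must output the state. Ours concern protocols that output a few numbers independent of $U$. The new step connecting the two tasks is Lemma 7.2, whose proof is modeled on the usual proof of Hardy's inequality.

The multiscale tomography in Section 8.2 follows ideas from [8] and from Flammia and O'Donnell [12].

**Purifications and low rank.** With unrestricted collective measurements, a purification in an unknown basis is no more useful than the reduced state [14]. Theorem 2.3 gives a finite-sample counterpart for single-copy measurements. For pure states, Grier, Pashayan and Schaeffer [13] proved a single-copy shadow upper bound with both a $1/\epsilon^2$ and a $1/\epsilon$ term, the same shape as Theorem 2.5.

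## 6 Preliminaries

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. POVMs are written as sums over nonzero effects. For a general POVM, take densities with respect to its trace measure. All states in the lower bounds have full rank, so differentiation under the resulting integrals is valid.

**CR constants.** Let $I(\rho,M)$ be the Fisher information matrix (FIM) for a linear parametrization of all states. The CR inequality bounds the covariance of an unbiased measurement from below by the relevant block of $I(\rho,M)^{-1}$. The score estimator attains this bound at $\rho$, and it is unbiased everywhere by linearity [1, Section 9.1]. Any POVM becomes informationally complete after an arbitrarily small mixture. Hence our $\Gamma_p(\rho)$ agrees with the FIM expression in [1].

The definition shows that $\rho'\preceq t\rho$ implies $\Gamma_p(\rho')\le t\,\Gamma_p(\rho)$. To obtain (2.1), run the algorithm of [1, Theorem 9.4] without its initial depolarization, which is unnecessary on $\mathcal S_{1/2}$. Its coarse estimate obeys $\|\rho_0-\rho\|\le1/(4d)$, so $\rho_0\preceq\frac32\rho$. Its second stage uses $O(\log(2m)\Gamma_p(\rho_0)/\epsilon^2)$ copies.

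**Learning trees.** A $c$-copy protocol is a tree of depth $N/c$. Let $\ell_u$ be the probability of reaching node $u$. By the chain rule, the FIM of the first $t$ outcomes is $\sum_u\ell_uI_u$. The sum runs over nodes of depth less than $t$, and $I_u$ is the FIM of the measurement at $u$.

**The van Trees inequality [4].** Let the coordinates of $\theta$ be independent with density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$. Let $\bar J$ be the prior average of the FIM of a smooth positive likelihood. For any matrix $W$, every estimator $\hat o$ of $o=o_0+W\theta$ satisfies

$$\mathbb E|\hat o-o|^2\ge\operatorname{tr}\big[W(\bar J+\pi^2h^{-2}\mathbf 1)^{-1}W^{\top}\big].\tag{6.1}$$

We draw $U$ from the Haar measure, independently of $\theta$, and reveal it to the estimator after all measurements. Then $\bar J$ is the transcript FIM averaged over $U$ and $\theta$.

## 7 Lower bounds for an environment in an unknown basis

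In Sections 7.1 and 7.2, $\rho$ satisfies $\mu\mathbf 1/D\preceq\rho\preceq\mathbf 1/r$. Put $\rho_U=U\rho U^\dagger$ and $\bar\rho=\rho_S\otimes\mathbf 1/D$. Then $\mu\le1$ and

$$\bar\rho\preceq\mathbf 1/D\preceq\rho_U/\mu.\tag{7.1}$$

### 7.1 Derivatives along the orbit

Let $T_1,\dots,T_{D^2}$ be an orthonormal basis of Hermitian operators on $E$. Define

$$\partial_kf(U)=\tfrac{d}{dt}f(e^{itT_k}U)\big|_{t=0},\qquad\nabla=(\partial_k)_k,\qquad\Delta=\sum_k\partial_k^2 .$$

Invariance of the Haar measure gives $\mathbb E_U[f\Delta g]=-\mathbb E_U[\nabla f\cdot\nabla g]$. We have $\partial_k\rho_U=i[T_k,\rho_U]$ and $\sum_kT_kYT_k=\operatorname{tr}_E(Y)\otimes\mathbf 1$. Hence

$$\Delta\rho_U=2D(\bar\rho-\rho_U).\tag{7.2}$$

**Lemma 7.1 (Gradient bound).** For every $M\succeq0$ and every $U$,

$$|\nabla\operatorname{tr}(M\rho_U)|^2\le\beta\operatorname{tr}(M\rho_U)\operatorname{tr}(M\bar\rho),\qquad\beta=4bD/r,\tag{7.3}$$

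with $b=1/\mu$. For the states (2.2) with $\theta$ fixed, it holds with $b=1$.

*Proof.* By the triangle and Cauchy–Schwarz inequalities, it suffices to take $M=|\psi\rangle\langle\psi|$. Put $v=\rho_U\psi$ and $v_S=\operatorname{tr}_E|v\rangle\langle v|$. Then

$$|\nabla\operatorname{tr}(M\rho_U)|^2=\|\operatorname{tr}_S[\rho_U,M]\|_2^2\le4\big\|\operatorname{tr}_S|v\rangle\langle\psi|\big\|_2^2=4\langle\psi|v_S\otimes\mathbf 1|\psi\rangle .$$

We have $|v|^2\le\operatorname{tr}(M\rho_U)/r$ and $v_S\preceq|v|^2\mathbf 1\preceq|v|^2\rho_S/\mu$. This proves the first claim.

For the second, apply the same calculation to $\omega_U$. Every $v$ in its support has $v_S=|v|^2\mathbf 1/s$, so

$$|\nabla\operatorname{tr}(M\omega_U)|^2\le\frac{4D}r\operatorname{tr}(M\omega_U)\frac{\operatorname{tr}M}{sD}.$$

Multiply by $(1-\eta)^2$, and use $(1-\eta)\omega_U\preceq\rho_{U,\theta}$ and $(1-\eta)\mathbf 1/(sD)\preceq\bar\rho$. ∎

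### 7.2 The divergence in one round

At a node $u$ with POVM $\{M_x\}$, define

$$p_x=\operatorname{tr}(M_x\rho_U^{\otimes c}),\qquad q_x=\frac1c\sum_{i=1}^c\operatorname{tr}\big(M_x\,\rho_U^{\otimes(i-1)}\otimes\bar\rho\otimes\rho_U^{\otimes(c-i)}\big).$$

Both are probability distributions. Put $g_x=q_x/p_x-1$ and $\chi_u^2=\sum_xp_xg_x^2$, so that $\sum_xq_x^2/p_x=1+\chi_u^2$.

**Lemma 7.2 (Main lemma).** Suppose (7.3) holds with $b\le1/\mu$, and $r\ge8bc$. For every $c$-copy protocol and every depth $t<N/c$,

$$X:=\mathbb E_U\sum_{u\text{ at depth }t}\ell_u\chi_u^2\ \le\ \frac{8bc}r+\frac{24(c-1)}{r\mu^2}+\frac{8b\|\rho_E\|N}{Dr}.$$

*Proof.*

**Step 1: First derivatives.** Freezing all tensor factors but one turns $M_x$ into a positive operator on the remaining factor. Apply (7.3) to each factor, and then use Cauchy–Schwarz and (7.1). This gives

$$|\nabla p_x|\le c\sqrt{\beta p_xq_x}\le c\sqrt{\beta/\mu}\;p_x,\qquad|\nabla q_x|\le(c-1)\sqrt{\beta/\mu}\;q_x.\tag{7.4}$$

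In particular, $\sum_x|\nabla p_x|^2/p_x\le c^2\beta$. By the chain rule,

$$\sum_{u\text{ at depth }t}|\nabla\ell_u|^2/\ell_u\le tc^2\beta\le Nc\beta.\tag{7.5}$$

We also need a bound in a single direction $v\in\mathbb R^{D^2}$. Let $H=\sum_kv_kT_k$, and let $\tilde H$ be the sum of $H-\operatorname{tr}(\rho_UH)$ over the $c$ copies. Then $v\cdot\nabla p_x=i\operatorname{tr}(M_x[\tilde H,\rho_U^{\otimes c}])$. By Cauchy–Schwarz, its square is at most $4p_x\operatorname{tr}(M_x\tilde H\rho_U^{\otimes c}\tilde H)$. Therefore

$$\sum_x\frac{(v\cdot\nabla p_x)^2}{p_x}\le4c\operatorname{Var}_{\rho_U}(H)\le4c\|\rho_E\|\,|v|^2.\tag{7.6}$$

**Step 2: The Laplacian.** By (7.2) and the product rule,

$$\Delta p_x=2Dc\,(q_x-p_x)+e_x .$$

The remainder $e_x$ has one term for each ordered pair of distinct copies. In that term, $\rho_U\otimes\rho_U$ is replaced by $R=\sum_k\partial_k\rho_U\otimes\partial_k\rho_U$.

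The operator $F=\sum_kT_k\otimes T_k$ swaps the two environments. Expanding the commutators gives

$$R=(A_1FB_1+B_1FA_1)-(A_2FB_2+B_2FA_2),$$

where

$$A_1=\rho_U\otimes\mathbf 1,\quad B_1=\mathbf 1\otimes\rho_U,\quad A_2=\sqrt{rD}\,\rho_U^{\otimes2},\quad B_2=\mathbf 1/\sqrt{rD}.$$

For Hermitian $A,B$, expanding $(A\mp FB)^\dagger(A\mp FB)\succeq0$ shows that $\pm(AFB+BFA)\preceq A^2+B^2$. By (7.1) and $\rho_U^2\preceq\rho_U/r$, each of the four squares is at most $\frac D{r\mu^2}\rho_U^{\otimes2}$. Thus

$$|e_x|\le c(c-1)\frac{4D}{r\mu^2}\,p_x.\tag{7.7}$$

**Step 3: Integration by parts.** Since $\chi_u^2=\sum_xg_x(q_x-p_x)$,

$$2DcX=-\mathbb E_U\sum_{u,x}\ell_u\nabla g_x\cdot\nabla p_x-\mathbb E_U\sum_{u,x}\ell_ug_xe_x-\mathbb E_U\sum_{u,x}g_x\nabla\ell_u\cdot\nabla p_x .$$

For the first term, (7.4) gives

$$-\sum_x\nabla g_x\cdot\nabla p_x=\sum_x\left(\frac{q_x|\nabla p_x|^2}{p_x^2}-\frac{\nabla q_x\cdot\nabla p_x}{p_x}\right)\le c^2\beta(1+\chi_u^2)+\frac{c(c-1)\beta}\mu .$$

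The second term is at most $8c(c-1)D/(r\mu^2)$, by (7.7) and $\sum_xp_x|g_x|\le2$.

For the third term, use Cauchy–Schwarz, then (7.6) with $v=\nabla\ell_u$, then (7.5). It is at most

$$\sqrt X\left(\mathbb E_U\sum_{u,x}\frac{(\nabla\ell_u\cdot\nabla p_x)^2}{\ell_up_x}\right)^{1/2}\le\sqrt{4c^2\|\rho_E\|N\beta X}\le DcX+\frac{c\|\rho_E\|N\beta}D .$$

Add these bounds, subtract $DcX$, and divide by $Dc$. Using $\sum_u\ell_u=1$ and $b\le1/\mu$, we obtain

$$X\le\frac{4bc}r(1+X)+\frac{12(c-1)}{r\mu^2}+\frac{4b\|\rho_E\|N}{Dr}.$$

Since $4bc/r\le1/2$, the lemma follows. ∎

### 7.3 From divergence to estimation error

Consider a family $\rho_U+(\theta\cdot Q)\otimes\mathbf 1/D$ with traceless $Q_j$, and let $\xi$ be its marginal on $S$. For fixed $\theta$ it is again a unitary orbit, so $p_x$, $q_x$ and $\chi_u^2$ are defined as above.

Write $\varrho$ for the current state. At a node, define operators $G_x$ on $S$ by

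$$\operatorname{tr}(G_xY)=\frac1c\sum_{i=1}^c\operatorname{tr}\big(M_x\,\varrho^{\otimes(i-1)}\otimes(Y\otimes\mathbf 1/D)\otimes\varrho^{\otimes(c-i)}\big).$$

They form a POVM, which may depend on $U$ and $\theta$. Moreover, $q_x=\operatorname{tr}(G_x\xi)$ and $\partial p_x/\partial\theta_j=c\operatorname{tr}(G_xQ_j)$. With $z_{x,j}=\operatorname{tr}(G_xQ_j)/q_x$, the FIM for $\theta$ at this node is

$$I_u=c^2\sum_x\frac{q_x^2}{p_x}\,z_xz_x^\top.\tag{7.8}$$

*Proof of Theorem 2.3.* Below, $C$ denotes constants that depend only on $s,\mu,c$, and $\delta$ is small in terms of them. Use the prior of (6.1) with $h=N^{-1/3}$.

We have $\|\theta\cdot Q\|\le sh\le\mu/2$. Every state of $\mathcal C_N$ therefore lies between $\mu\mathbf 1/(2D)$ and $2\cdot\mathbf 1/r$. Its marginal on $E$ has norm at most $s/r$. Lemma 7.2, with parameters $\mu/2$, $r/2$ and $b=2/\mu$, gives $X\le C\delta^2$ for every $\theta$ and every depth.

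Since $\xi\succeq\mu\mathbf 1/2$, we have $|z_x|\le C$. Also $q_x^2/p_x=q_x+q_xg_x$ and $\sum_xq_x|g_x|\le\chi_u+\chi_u^2$. Thus (7.8) implies

$$I_u/c^2\preceq I(\xi,G)+C(\chi_u+\chi_u^2)\mathbf 1\preceq I(\sigma,G)+C(h+\chi_u+\chi_u^2)\mathbf 1,$$

where the last step uses $\xi\succeq(1-Ch)\sigma$.

The matrices $I(\sigma,G)$ form a bounded convex set in a finite-dimensional space, because POVMs can be mixed with the choice recorded. Their average over $\theta$, $U$ and the nodes is therefore $I(\sigma,\bar G)$ for one POVM $\bar G$. Since $h^{-2}=N\cdot N^{-1/3}$,

$$\bar J+\pi^2h^{-2}\mathbf 1\preceq cN\big(I(\sigma,\bar G)+C\delta\mathbf 1\big).$$

A fixed informationally complete POVM on $S$ has FIM at least $\mathbf 1/C$. Mixing it into $\bar G$ gives a POVM $G'$ for which the right side is at most $cN(1+C\delta)I(\sigma,G')$. Put $W_{aj}=\operatorname{tr}(O_aQ_j)$. Then $\operatorname{tr}[W I(\sigma,G')^{-1}W^\top]\ge\Gamma_2(\sigma)$, and (6.1) proves the lower bound.

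For the upper bound, average the values of an unbiased measurement on $S$ that is optimal at $\sigma$ within a factor $1+\delta$. Use $\xi\preceq(1+Ch)\sigma$. ∎

## 8 A state-dependent estimator for arbitrary observables

### 8.1 Locally good measurements with bounded second moment

Let $\mathcal V$ be the set of operators $V=\sum_x|y_x-w|^2M_x$, taken over all unbiased measurements and all centers $w\in\mathbb R^m$. The total variance of the measurement at $\rho$ is at most $\operatorname{tr}(\rho V)$, and $\Gamma_2(\rho)=\inf_{V\in\mathcal V}\operatorname{tr}(\rho V)$.

The set $\mathcal V$ is convex. To mix measurements with centers $w_i$, report $y-w_i+\bar w$ when measurement $i$ is used, where $\bar w$ is the mean center. The minimax theorem therefore gives

$$\inf_V\|V\|=\max_\rho\inf_V\operatorname{tr}(\rho V)=\Gamma_2 .$$

Singular states do not increase the maximum, since $(1-t)\rho+t\mathbf 1/d\succeq(1-t)\rho$.

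Fix an unbiased measurement $(M^0,y^0)$ whose operator has norm at most $2\Gamma_2$. Its center is within $\sqrt{2\Gamma_2}$ of the expectation vector of every state. After recentering at any such vector, its operator has norm at most $\Lambda:=8\Gamma_2$.

**Lemma 8.1.** For every full-rank $\rho$ there is $V'\in\mathcal V$ with $\operatorname{tr}(\rho V')\le36\,\Gamma_2(\rho)$ and $\|V'\|\le18\Lambda$.

*Proof.* Subtract the expectations at $\rho$ from the observables and from all values, and use center zero. Choose an unbiased $(M,y)$ whose operator $V$ satisfies $\operatorname{tr}(\rho V)\le2\Gamma_2(\rho)$. Put

$$K=(\mathbf 1+V/\Lambda)^{-1},\quad L=\mathbf 1-K,\quad B=K+2L,\quad t_x=\max\{1,|y_x|/\sqrt\Lambda\}.$$

Take the following effects and values:

- $\frac1{16}(t_xK\pm B)M_x(t_xK\pm B)$, with value $\pm4y_x/t_x$;
- $\frac12LM_x^0L$, with value $2y_x^0$.

Since $\sum_xt_x^2M_x\preceq K^{-1}$, the first group sums to at most $(K+B^2)/8\preceq\mathbf 1/2$. The second group also sums to at most $\mathbf 1/2$. Complete the POVM with one effect of value zero.

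The mean operator in coordinate $a$ is

$$\tfrac12(KO_aB+BO_aK)+LO_aL=(K+L)O_a(K+L)=O_a,$$

so the measurement is unbiased. Let $Z=\sum_x|y_x|^2t_x^{-2}M_x$. Then $Z\preceq V$ and $Z\preceq\Lambda\mathbf 1$, so $BZB\preceq2KVK+8\Lambda L^2$. The new second-moment operator satisfies

$$V'\preceq2KVK+2BZB+2\Lambda L^2\preceq18(KVK+\Lambda L^2)=18V(\mathbf 1+V/\Lambda)^{-1}.$$

The last operator is bounded by both $18V$ and $18\Lambda\mathbf 1$. ∎

### 8.2 Coarse estimation with relative error

We use the following standard bound for Haar random measurements [15; 1, Section 9.2]. From $n$ copies of a state, one obtains a Hermitian estimate with operator-norm error $O(\sqrt{l/n}+l/n)$ with probability $1-\delta$, where $l=d+\log(1/\delta)$.

Suppose each copy first passes through a filter with Hermitian Kraus operator $H$, which succeeds with probability $\nu$. Apply the bound to the surviving copies, and apply Bernstein's inequality to their number. Multiplying the estimate by the surviving fraction then estimates $H\rho H$ with error

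$$O\big(\sqrt{\nu d/n}+d/n\big),\tag{8.1}$$

except with probability $e^{-4d}$.

**Lemma 8.2.** Let $\rho,r,\eta$ be as in Theorem 2.5. Let $\eta\le\gamma\le1$ and $\lambda=\gamma/r$. With $O(dr^2/\gamma)$ adaptive single-copy measurements one can find $A$ such that

$$\rho+\lambda\mathbf 1\preceq A\preceq2(\rho+\lambda\mathbf 1),$$

except with probability $2^{-d}$.

*Proof.* Call $A$ *valid at scale $t$* if these inequalities hold with $t$ in place of $\lambda$. Start at the least $t=2^j\lambda\ge1$, where $2t\mathbf 1$ is valid. We halve the scale at most $3d$ times.

Suppose $A$ is valid at scale $2t$, with $t\ge\lambda$. Then $H=\sqrt t\,A^{-1/2}$ is a contraction. Its success probability is

$$\nu\le t\operatorname{tr}\big[\rho(\rho+t\mathbf 1)^{-1}\big]\le rt+\eta\le2rt .$$

By (8.1), $O(dr/t)$ copies give $Y$ with $\|Y-H\rho H\|\le t/12$. Hence

$$\pm(H^{-1}YH^{-1}-\rho)\preceq A/12\preceq(\rho+t\mathbf 1)/3 .$$

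So $\frac32(H^{-1}YH^{-1}+t\mathbf 1)$ is valid at scale $t$. If a failed round leaves $A\not\succeq2t\mathbf 1$, stop and output $\mathbf 1$.

The costs form a geometric series with sum $O(dr/\lambda)$. The total failure probability is at most $3de^{-4d}\le2^{-d}$. ∎

### 8.3 Algorithm and error bound

We need one matrix inequality. If $V,Y\succeq0$, $t>0$, $0\preceq Z\preceq Y+t\mathbf 1$ and $\operatorname{rank}Z\le k$, then

$$\operatorname{tr}(VZ)\le2\operatorname{tr}(VY)+2kt\|V\|.\tag{8.2}$$

To prove it, write $Z^{1/2}=Y^{1/2}C_1+\sqrt t\,C_2$ with

$$C_1=Y^{1/2}(Y+t\mathbf 1)^{-1}Z^{1/2},\qquad C_2=\sqrt t\,(Y+t\mathbf 1)^{-1}Z^{1/2}.$$

Then $C_1^\dagger C_1+C_2^\dagger C_2\preceq\mathbf 1$ and $\operatorname{rank}C_2\le k$. Multiply by $V^{1/2}$ on the left and take Hilbert–Schmidt norms.

*Proof of Theorem 2.5.* Put $\gamma=\eta+C_0dr^2/N$ for a large absolute constant $C_0$. If $\gamma>1$, average the values of $M^0$ over all copies. The error is at most $2\Gamma_2/N$, which suffices. Otherwise proceed as follows.

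1. Run Lemma 8.2 on at most half of the copies, and set $\hat\rho=(A-4\lambda\mathbf 1)_+$.
2. Among $V\in\mathcal V$ with $\|V\|\le18\Lambda$, choose $\hat V$ minimizing $\operatorname{tr}(\hat\rho V)$ to within $\gamma\Lambda$.
3. Apply the corresponding measurement to the remaining copies and average its values.

Suppose the first step succeeds. Then

$$\rho\preceq\hat\rho+4\lambda\mathbf 1,\qquad\hat\rho\preceq2\rho+2\lambda\mathbf 1 .$$

The rank of $\hat\rho$ is at most the number of eigenvalues of $\rho$ above $\lambda$, which is at most $r+\eta/\lambda\le2r$. Apply (8.2) to the top rank-$r$ part of $\rho$, and then to $\hat\rho$. For every $V\succeq0$ this gives

$$\operatorname{tr}(\rho V)\le2\operatorname{tr}(\hat\rho V)+9\gamma\|V\|,\qquad\operatorname{tr}(\hat\rho V)\le4\operatorname{tr}(\rho V)+8\gamma\|V\| .$$

Comparing $\hat V$ with the operator $V'$ of Lemma 8.1 yields $\operatorname{tr}(\rho\hat V)=O(\Gamma_2(\rho)+\gamma\Gamma_2)$.

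The first step fails with probability at most $2^{-d}\le\gamma$, and even then $\operatorname{tr}(\rho\hat V)\le18\Lambda$. The mean square error is at most $2\,\mathbb E\operatorname{tr}(\rho\hat V)/N$, which proves the theorem. ∎

## 9 Example: Pauli estimation with a hidden purification

### 9.1 The local CR constant

The $m$ Pauli operators split into $s+1$ commuting classes [18]. Measure a uniformly random class, report $s+1$ times the observed signs on that class, and report zero elsewhere. This *random-class measurement* is unbiased, with second moment $s+1$ in every coordinate. In particular, $\Gamma_2\le m(s+1)$.

**Lemma 9.1.** Let $\Pi_U=U((\mathbf 1-\Phi)\otimes\mathbf 1)U^\dagger$ and $0<t<1$. There is an unbiased measurement of $P_1,\dots,P_m$ whose second-moment operator in each coordinate is

$$\frac1{1-t}\mathbf 1+\frac{s+1}t\,\Pi_U .$$

Consequently, $\Gamma_p(\mathcal F)\le m^{2/p}\big(1+\sqrt{(s+1)\eta}\big)^2$.

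*Proof.* Undo $U$, discard $E'$, and put $\Pi=\mathbf 1-\Phi$. Since $\Phi P_a\Phi=0$,

$$P_a=(P_a\Phi+\Phi P_a)+\Pi P_a\Pi .$$

The vectors $|\Phi\rangle,P_1|\Phi\rangle,\dots,P_m|\Phi\rangle$ form an orthonormal basis of $SS'$. Map them isometrically to the $m$-qubit vectors $|0^m\rangle,X_1|0^m\rangle,\dots,X_m|0^m\rangle$. Under this isometry, the commuting operators $X_a$ compress to $P_a\Phi+\Phi P_a$.

With probability $1-t$, apply the isometry, measure every $X_a$, and divide the signs by $1-t$. With probability $t$, measure $\{\Phi,\Pi\}$. On outcome $\Phi$ report zero. On outcome $\Pi$ apply the random-class measurement and divide its values by $t$.

The two branches contribute the two terms of $P_a$, and the second moment is as stated. Finally, use $\operatorname{tr}(\rho_{U,\theta}\Pi_U)\le\eta$ and optimize $t$. ∎

### 9.2 A finite-sample lower bound

**Lemma 9.2.** Let $r\ge8c$ and $h\le\eta/(2m)$. Under the prior of Section 6, every $c$-copy protocol on $\mathcal F$ satisfies

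$$\frac1m\mathbb E|\hat\theta-\theta|^2\ge\left(\frac{3cN\kappa}{2(s+1)}+\frac{\pi^2}{h^2}\right)^{-1},$$

where

$$\kappa=\min\left\{\frac3\eta,\ 1+\frac{8c}r+\frac{96(c-1)s^2}{r\eta^2}+\frac{8N}{sDr^2}\right\}.$$

*Proof.* The states (2.2) lie between $\mu\mathbf 1/D$ and $\mathbf 1/r$ with $\mu=\eta/(2s)$. Their marginals on $E$ have norm at most $1/(sr)$. Lemma 7.2 with $b=1$ bounds $1+X$ by the second entry of $\kappa$. The first entry also bounds $1+X$, because $\bar\rho\preceq(3/\eta)\rho_{U,\theta}$.

Apply (7.8) with $Q_a=P_a/s$. For $G\succeq0$,

$$\sum_a\operatorname{tr}(GP_a)^2=s\operatorname{tr}G^2-(\operatorname{tr}G)^2\le(s-1)(\operatorname{tr}G)^2 .$$

Since $\xi\succeq(1-\eta/2)\mathbf 1/s$ and $\eta\le1/3$, it follows that $|z_x|^2\le\frac32(s-1)$. Summing over the $N/c$ rounds gives $\operatorname{tr}\bar J/m\le3cN\kappa/(2(s+1))$. Now use (6.1) and the inequality $\operatorname{tr}(Y^{-1})\ge m^2/\operatorname{tr}Y$ for positive definite $m\times m$ matrices. ∎

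### 9.3 Sample complexity and threshold

*Proof of Theorem 2.1.* Take $\eta=1/(s+1)$, $r=d/s^3$ and $D=sr$. Add a flag register of dimension $s$, so that the total dimension is $d$. Let $O_a=|0\rangle\langle0|\otimes P_a\otimes\mathbf 1_E$, and let $\mathcal C$ consist of the states

$$\tilde\rho_{U,\theta}=\tfrac12|0\rangle\langle0|\otimes\rho_{U,\theta}+\frac{\mathbf 1}{2d}.$$

Then $\mathcal C\subseteq\mathcal S_{1/2}$ and $o=\theta/2$.

For the first claim, measure the flag. On outcome $0$ apply Lemma 9.1 with $t=1/2$, and otherwise report zero. Each coordinate has second moment at most

$$\tfrac12\big(2+2(s+1)\eta\big)+\tfrac1{2s}\big(2+2(s+1)\big)=3+2/s\le4 .$$

For the second claim, note that $\tilde\rho_{U,\theta}$ is the image of $\rho_{U,\theta}$ under a fixed channel. A protocol for $\mathcal C$ therefore gives one for $\mathcal F$.

Suppose $N\le d^3/(16s^7)=sDr^2/16$. We have $r\ge500cs^4$ and $8c+96(c-1)s^2(s+1)^2\le216cs^4$. Hence $\kappa\le2$.

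Set $h=100\,\epsilon\,m^{-1/p}$, so that $h\le1/(3s^3)\le\eta/(2m)$. Let $\hat\theta$ be $2\hat o$ clipped to $[-h,h]^m$. Every coordinate error is at most $2h$. On success, $\|\hat\theta-\theta\|_1/m\le2\epsilon m^{-1/p}=h/50$. Therefore

$$\frac1m\mathbb E|\hat\theta-\theta|^2\le2h\cdot\frac h{50}+0.01\cdot4h^2=0.08h^2 .$$

Lemma 9.2 now gives $3cN/s\ge(12.5-\pi^2)/h^2\ge2.5/h^2$. Thus

$$N\ge\frac{s\,m^{2/p}}{12000\,c\,\epsilon^2}\ge\frac s{5\cdot10^4\,c}\cdot\frac{\Gamma_p(\mathcal C)}{\epsilon^2}.\qquad∎$$

*Proof of Corollary 2.2.* Choose $\epsilon$ so that both terms in Theorem 2.1 equal $n=d^3/(16s^7)$. This choice is admissible, because

$$\epsilon^2m^{-2/p}\le\frac{4s}{5\cdot10^4\,cn}\le(300s^3)^{-2}.$$

At least $n$ copies are then needed, while $A\Gamma_p(\mathcal C)/\epsilon^2\le n/2$. Hence $B\ge n/2$. ∎

*Proof of Corollary 2.4.* Lemma 9.1 bounds $\Gamma_2(\mathcal F)$. The random-class measurement has error at most $9/N$.

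At $\sigma=\mathbf 1/2$, the Pauli inequality in Lemma 9.2 shows that every FIM for the Bloch vector has trace at most one. Hence $\Gamma_2(\sigma)=9$. Apply Theorem 2.3 to $\rho_{\mathbf 1,0}$. The assumptions give $\delta\to0$, and $\mathcal C_N\subseteq\mathcal F$ for large $N$. ∎

*Proof of Theorem 2.6.* Lemma 9.1 gives $\Gamma_2(\mathcal F)\le4m$. The $r$ largest eigenvalues of each state in $\mathcal F$ sum to at least $1-\eta$. The upper bound then follows from Theorem 2.5, using $\Gamma_2\le m(s+1)$ and $(s+1)\eta=1$.

For the lower bound, apply Lemma 9.2 with $c=1$ and $h=\eta/(2m)$. Here $\pi^2/h^2\le90s^6\le90N/s$ and $\kappa\ge1$, so the error is $\Omega(s/(N\kappa))$. The claim follows from

$$\kappa\le\min\{3(s+1),\ 2+8N/(dr^2)\}.\qquad∎$$
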